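# Optimal-Size SAT Formulations for Proxy Experiment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect that observational data cannot identify may still be identified by experiments on other, cheaper variables. Choosing the cheapest such experiments is NP-hard. Elahi et al. (2024) reduced this task to weighted MAX-SAT by constructing a 3-SAT formula whose solutions describe exactly the feasible designs. For a causal graph with $n$ vertices, their formula has worst-case size $\Theta(n^3)$, and a query with $r$ districts requires $r^2$ copies of it. In this work, we obtain the same exact characterization with a 3-SAT formula of size $O(n^2/\log n)$, and we prove that this size is optimal. The same bound holds for up to $n^{0.001}$ districts. The formula exists for every graph, and a randomized polynomial-time algorithm finds it with high probability. We also give a simple deterministic formula of size $O(r(n+e)\log n)$ for graphs with $e$ edges, and an integer program of linear size for a single district.

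## 1 Introduction

Unmeasured confounding can make it impossible to determine a causal effect from observations. Randomizing the treatment removes this obstacle, but it may be expensive or unsafe. Akbari et al. (2022) asked how to identify the effect at the least cost when other variables can also be intervened on. They showed that this *minimum-cost intervention* (MCID) problem is NP-hard, and that it amounts to hitting a possibly exponential family of vertex sets called *hedges*.

Elahi et al. (2024) avoided the enumeration of hedges. Their main theorem gives a single 3-SAT formula whose solutions correspond to the interventions that hit every hedge, and it led to speedups of several orders of magnitude. The formula simulates a pruning algorithm, which alternately deletes the vertices with no directed path and those with no bidirected path to the target. Each round of pruning receives its own variables and its own copy of the edge constraints. The next example shows that linearly many rounds can be needed.

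**Example 1 (A long cascade).** Take an outcome $s$ and variables $v_0,\dots,v_{2q-1}$, indexed modulo $2q$. For odd $i$, add $v_i\to v_{i-1}$ and $v_i\leftrightarrow s$. For even $i$, add $v_i\to s$ and $v_i\leftrightarrow v_{i-1}$. The only hedge is the whole vertex set, so an experiment on $v_0$ suffices. Pruning takes $2q-1$ rounds to confirm this, since round $i$ deletes only $v_i$. The entire run is nevertheless described by one number per vertex, the round in which it is deleted.

In this work, we determine how small an exact formulation can be in the worst case. The table compares formula sizes for $n$ vertices, $e$ edges and $r$ districts. We know of no earlier improvement on the sizes of Elahi et al. (2024).

| Setting | Elahi et al. (2024) | This work | Lower bound |
|---|---|---|---|
| One district, worst case | $\Theta(n^3)$ | $O(n^2/\log n)$ | $\Omega(n^2/\log n)$ |
| $r\le n^{0.001}$, worst case | $\Theta(r^2n^3)$ | $O(n^2/\log n)$ | $\Omega(n^2/\log n)$ |
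| Any $r$ and $e$ | $O(r^2n(n+e))$ | $O(r(n+e)\log n)$ | see Theorem 3 |

Our contributions are the following.

- We characterize feasible interventions by rankings of the vertices. This gives a deterministic formula that is near-linear in the graph and linear in the number of districts (Theorem 1). It also gives a linear-size integer program for one district (Proposition 2).
- Our main result is a formula of size $O(n^2/\log n)$ (Theorem 2). On a dense graph, it enforces $\Theta(n^2)$ comparisons of $\Theta(\log n)$-bit ranks with fewer clauses than there are edges.
- We prove a matching lower bound for every exact CNF formulation (Theorem 3).

**Related work.** Ranks are a classical device in integer programming (Miller et al., 1960), and Janhunen (2004) used binary level numbers to translate logic programs into SAT with logarithmic overhead. Section 3 adapts this idea to hedges. Subercaseaux (2025) used the biclique covers of Chung et al. (1983) to encode independent sets with $O(n^2/\log n)$ clauses, and our lower bound follows his counting argument.

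These two ideas together give only $O(n^2)$ for MCID, because every vertex of every biclique then needs a comparison of $\Theta(\log n)$ bits. Section 4 removes this loss. It draws on rectangular matrix multiplication (Schönhage, 1981; Coppersmith, 1982; Alman and Vassilevska Williams, 2026), batch codes (Ishai et al., 2004), and the bucketing method of Matoušek (1991). The idea of evaluating one function many times for the price of one evaluation goes back to Uhlig (1974).

## 2 Problem formulation

Let $\mathcal G=\langle V,\overrightarrow E,\overleftrightarrow E\rangle$ be an acyclic directed mixed graph (ADMG) with $V=[n]$, $n\ge2$, and $e=|\overrightarrow E|+|\overleftrightarrow E|$. A nonempty set $W$ is a *district* if the bidirected edges of the induced subgraph $\mathcal G[W]$ connect it. We write $\mathrm{Anc}_W(S)$ for the vertices that have a directed path to $S$ in $\mathcal G[W]$. Paths of length zero are allowed, and logarithms have base two.

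**Definition 1 (Hedge).** A *hedge* for a district $S$ is a district $W\supsetneq S$ with $\mathrm{Anc}_W(S)=W$. A set $\mathcal I\subseteq V$ *identifies* $S$ if it is disjoint from $S$ and meets every hedge for $S$.

Fix a query $\mathbb P_X(Y)$, where $X$ and $Y\ne\emptyset$ are disjoint. Let $S_1,\dots,S_r$ be the maximal districts of $\mathcal G[\mathrm{Anc}_{V\setminus X}(Y)]$. We use the following criterion in the form given by Elahi et al. (2024).

**Proposition 1 (Lee et al., 2020; Kivva et al., 2022).** *The query is identifiable from experiments on $\mathcal I_1,\dots,\mathcal I_t$ if and only if each $S_\ell$ is identified by some $\mathcal I_k$.*

We call such a family *feasible*. Given costs $C:V\to[0,\infty]$, the MCID problem asks for a feasible family that minimizes $\sum_k\sum_{v\in\mathcal I_k}C(v)$. We may keep one experiment per district and pad the family with empty sets, so it suffices to take $t=r$ (Elahi et al., 2024, Lemma 1).

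**Definition 2 (MCID formula).** A CNF formula *encodes* a constraint on some of its variables if the assignments that meet the constraint are exactly those that extend to satisfying assignments. An *MCID formula* encodes, on variables $x_{v,k}$ with $v\in V$ and $k\in[r]$, the constraint that the sets $\mathcal I_k=\{v:x_{v,k}=0\}$ form a feasible family.

The *size* of a formula is its number of literal occurrences. For a 3-SAT formula, this is within a factor of three of the number of clauses.

Any MCID formula gives a weighted partial MAX-SAT (WPMAX-SAT) instance that solves MCID. Its clauses are hard, and each $x_{v,k}$ is a soft clause of weight $C(v)$, or a hard clause if $C(v)=\infty$.

## 3 Rank-based reformulations of the min-cost intervention problem

We first replace the rounds of pruning by a short certificate. Set $w=\lceil\log 2n\rceil$ and $T=2^w-1$.

**Definition 3 (Ranking).** A *ranking* for a district $S$ is a map $t:V\to\{0,\dots,T\}$ with $t^{-1}(T)=S$ that satisfies two conditions:

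- (R1) If $u\to v$ and $t(u)$ is odd, then $t(v)\le t(u)$.
- (R2) If $u\leftrightarrow v$ and $t(u)$ is even and positive, then $t(v)\le t(u)$.

**Lemma 1.** *A set $\mathcal I$ identifies $S$ if and only if $\mathcal I=t^{-1}(0)$ for some ranking $t$ for $S$. The ranks outside $S$ can be chosen to be at most $2n-2$.*

All proofs are given in Appendix A.

### 3.1 Min-cost intervention as a near-linear WPMAX-SAT problem

Conditions (R1) and (R2) have a common form. For a fixed relation $A\subseteq[n]^2$, the *order constraint* on $w$-bit labels $a_1,\dots,a_n,b_1,\dots,b_n$ is
$$
a_u\ge b_v\qquad\text{for all }(u,v)\in A. \tag{1}
$$
To match districts with experiments, we also need the following standard tool.

**Lemma 2.** *Consider two nonempty lists of $d$-bit words, with $L$ words in total. The constraint that every word of the first list occurs in the second has a 3-SAT encoding of size $O(Ld\log L)$.*

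**SAT construction procedure.** Carry out the first three steps for each $\ell\in[r]$, and the last step once.

1. Introduce $w$ variables for each rank $t_\ell(v)$. Require $t_\ell(v)=T$ exactly when $v\in S_\ell$.
2. Impose (1) with $A=\overrightarrow E$ and $b_v=t_\ell(v)$. Take $a_u=t_\ell(u)$ if this rank is odd, and $a_u=T$ otherwise.
3. Impose (1) with $A=\{(u,v):u\leftrightarrow v\}$ and $b_v=t_\ell(v)$. Take $a_u=t_\ell(u)$ if this rank is even and positive, and $a_u=T$ otherwise.
4. Using Lemma 2, require each of the $r$ words $(\mathbf 1[t_\ell(v)>0])_{v\in V}$ to occur among the $r$ words $(x_{v,k})_{v\in V}$.

For one district, step 4 is an equality test. For several districts, it lets each district select an experiment, so one ranking per district suffices.

The direct way to impose (1) treats each pair separately. Suppose the two labels have bits $\alpha_w\dots\alpha_1$ and $\beta_w\dots\beta_1$. Introduce variables $c_0,\dots,c_w$, the unit clause $c_w$, and, for each $i\in[w]$, the clauses
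$$
(\neg c_i\lor\alpha_i\lor\neg\beta_i),\qquad
(\neg c_i\lor\alpha_i\lor c_{i-1}),\qquad
(\neg c_i\lor\neg\beta_i\lor c_{i-1}). \tag{2}
$$

**Theorem 1.** *The procedure above, with the clauses (2), constructs a 3-SAT MCID formula of size $O(r(n+e)\log n)$ in deterministic polynomial time.*

### 3.2 Min-cost intervention as a linear-size ILP problem

An integer linear program (ILP) can store a rank in one variable. Let $S$ be the only district. For each $v\notin S$, introduce $t_v\in[0,2n]$ and binary variables $p_v,q_v$ with $p_v+q_v\le1$. Set $p_v=0$ if $v$ has a child in $S$, and set $q_v=0$ if $v$ has a bidirected edge to $S$. For ordered pairs $u,v\notin S$, require
$$
\begin{aligned}
t_v+q_v&\le t_u+2n(1-p_u)&&\text{if }u\to v,\\
t_v+p_v&\le t_u+2n(1-q_u)&&\text{if }u\leftrightarrow v.
\end{aligned} \tag{3}
$$

**Proposition 2.** *The sets $\{v\notin S:p_v+q_v=0\}$ given by solutions of this system are exactly the sets that identify $S$. This holds whether the $t_v$ are real or integer.*

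Minimizing $\sum_{v\notin S}C(v)(1-p_v-q_v)$ therefore solves MCID with $O(n)$ variables and $O(n+e)$ nonzero coefficients. The ILP of Elahi et al. (2024) has $\Theta(n^2)$ variables and $\Theta(ne)$ constraints in the worst case.

## 4 A formulation of optimal size

### 4.1 Encoding the order constraints jointly

Apart from the order constraints, the procedure of Section 3.1 costs only $O(rn\log n)$. We now encode these constraints without treating the pairs of $A$ one at a time.

Throughout this subsection, $\varepsilon=1/1000$, $n$ exceeds an absolute constant, and $A\subseteq[n]^2$ is fixed. We also view $A$ as a binary matrix with rows $u$ and columns $v$. All constructions take polynomial time. Some make random choices, which are good with probability $1-o(1)$, uniformly in $A$. A good choice works for all assignments at once.

Constraint (1) says that the set $\{(u,v):a_u<b_v\}$ avoids $A$. After sorting the labels, we split this set into a few rectangles and a sparse remainder. The rectangles are tested by linear algebra, for which we need the following consequence of rectangular matrix multiplication.

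**Lemma 3.** *There is a Boolean circuit with $O(n^2/\log n)$ gates of fan-in two that computes $Ay$ over $\mathbb F_2$ for each of up to $n^{10\varepsilon}$ input vectors $y$.*

Products over $\mathbb F_2$ reveal only parities, so entries of $A$ inside a rectangle may cancel. We handle this with two cases. If some row or column of the rectangle has a small positive number of entries, a few parities detect them. Otherwise, any entries present form a dense submatrix, which a fixed sparse sample of $A$ must meet.

**Lemma 4.** *Consider up to $n^{4\varepsilon}$ rectangles $P\times Q\subseteq[n]^2$, each given by the indicator vectors of $P$ and $Q$. The constraint that all of them avoid $A$ has a 3-SAT encoding of size $O(n^2/\log n)$.*

The remainder is tested by table lookups. A *request* is a pair $(u,v)\in[n]^2$, written in binary, together with a bit that says whether the request is active.

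**Lemma 5.** *For $O(n^{2-2\varepsilon})$ requests, there is a 3-SAT formula of size $O(n^2/\log n)$ with the following properties.*

1. *In every satisfying assignment, no active request belongs to $A$.*
2. *An assignment of the requests extends to a satisfying assignment if no active request belongs to $A$ and each column occurs in at most $3n^{1-2\varepsilon}$ active requests.*

Lemmas 4 and 5 together encode many order constraints for the price of one.

**Proposition 3.** *The conjunction of up to $n^\varepsilon$ order constraints with the same relation $A$ has a 3-SAT encoding of size $O(n^2/\log n)$.*

Using this encoding in place of (2) gives the main result.

**Theorem 2.** *Every ADMG with $n\ge2$ vertices and every query with $r$ districts have a 3-SAT MCID formula of size*
$$
O\!\left(\Big(1+\frac{r}{n^{0.001}}\Big)\frac{n^2}{\log n}\right).
$$
*In particular, the size is $O(n^2/\log n)$ whenever $r\le n^{0.001}$. A randomized polynomial-time algorithm outputs such a formula with probability $1-o(1)$.*

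**Remark 1.** These results concern formula size, and we make no claim about solver running times. The constants in Section 3 are small, but those in Theorem 2 are far too large for practical use. The single-district clauses of Elahi et al. (2024) are also Horn clauses, so unit propagation decides whether a given intervention is feasible. Our formulas do not carry that guarantee.

### 4.2 A matching lower bound

An MCID formula determines which experiments are feasible, and this information can reveal $\Theta(n^2)$ independent bits about the graph.

**Theorem 3.** *For all sufficiently large $n$ and all $1\le r\le n/2$, there are an $n$-vertex ADMG and a query with $r$ districts for which every MCID formula has size $\Omega(n^2/\log n)$. For fixed $\delta>0$ and $2n\le e\le n^{2-\delta}$, there is also such an instance with at most $e$ edges that requires size $\Omega_\delta(e)$.*

Thus Theorem 2 is optimal up to a constant factor for $r\le n^{0.001}$. For one district and the stated range of $e$, Theorem 1 is optimal up to a factor $O(\log n)$.

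**Remark 2.** Theorem 3 bounds the total size of any CNF formulation, and hence the number of clauses of any 3-SAT formulation. It does not bound the number of clauses of unrestricted width, which behaves differently (Krapivin et al., 2026).

## 5 Conclusion

We showed that the worst-case size of an exact SAT formulation of proxy experiment design is $\Theta(n^2/\log n)$, for one district and for up to $n^{0.001}$ districts. We also gave a deterministic near-linear formula and a linear-size integer program. It remains open to derandomize the optimal construction, to close the logarithmic gap for sparse graphs, and to determine the optimal size for larger numbers of districts.

# Appendix

## A Missing proofs

We describe formulas through Boolean circuits of fan-in two. Each gate becomes one variable and $O(1)$ clauses of width at most three (Tseitin, 1968). To *guess* a value means to introduce auxiliary variables for it. We use four classical facts, each with a polynomial-time construction.

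- **(F1)** Multiplication by a fixed $N\times N$ matrix over $\mathbb F_2$ takes $O(N^2/\log N)$ gates (Lupanov, 1956).
- **(F2)** A Boolean function given by a truth table of length $s=2^d$ takes $O(s/\log s)$ gates (Lupanov, 1958).
- **(F3)** Sorting $L$ words of $d$ bits takes $O(Ld\log^2L)$ gates (Batcher, 1968).
- **(F4)** If $L$ is a power of two, some network of $O(L\log L)$ two-by-two switches realizes every permutation of its $L$ inputs (Beneš, 1965).

We also use Chernoff's bound: a binomial variable with mean at most $m$ exceeds $2m$ with probability at most $\exp(-m/3)$.

### A.1 Results of Section 3

**Proof of Lemma 1.** *Proof of "if".* Let $t$ be a ranking with $\mathcal I=t^{-1}(0)$. Then $\mathcal I\cap S=\emptyset$. Suppose that a hedge $W$ avoids $\mathcal I$. Let $j$ be the least rank in $W$, and let $Z=\{v\in W:t(v)=j\}$. Since $W\supsetneq S$, we have $0<j<T$ and $Z\cap S=\emptyset$.

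If $j$ is odd, take a directed path from $Z$ to $S$ in $\mathcal G[W]$. It contains an edge $u\to v$ with $u\in Z$ and $v\in W\setminus Z$. Then $t(v)>t(u)$, contrary to (R1). If $j$ is even, a bidirected path contradicts (R2) in the same way.

*Proof of "only if".* Let $W_0=V\setminus\mathcal I$. For $j\ge1$, let $W_j$ consist of the vertices that have a path to $S$ in $\mathcal G[W_{j-1}]$, where the path is directed for odd $j$ and bidirected for even $j$. These sets decrease and contain $S$.

If $W_{j+2}=W_j$, then every vertex of $W_j$ has both kinds of path to $S$ in $\mathcal G[W_j]$. Since $S$ is a district, $W_j$ is either $S$ or a hedge. It avoids $\mathcal I$, so it is $S$. Hence every two rounds delete a vertex until only $S$ remains, and $W_{2n-2}=S$.

Set $t=0$ on $\mathcal I$, $t=j$ on $W_{j-1}\setminus W_j$, and $t=T$ on $S$. Ranks outside $S$ are at most $2n-2<T$. Suppose that $u\to v$ and that $t(u)=j<T$ is odd. If $v$ belonged to $W_j$, then so would $u$. Thus $v\notin W_j$, which means $t(v)\le j$. Condition (R1) is automatic when $t(u)=T$. The same argument with bidirected edges and even $j$ gives (R2). ∎

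**Proof of Lemma 2.** Repeat a word of the second list until the total length is a power of two, and tag each word with its list. Send the tagged words through the network (F4), with guessed switch settings. Require the first output to come from the second list. Require each output from the first list to equal its predecessor, apart from the tag.

By induction along the outputs, these requirements imply containment. Conversely, if containment holds, place the copies of each word of the first list directly after one occurrence of that word from the second list. Each switch and each comparison costs $O(d)$. ∎

**Proof of Theorem 1.** Steps 1–3 hold exactly when each $t_\ell$ is a ranking for $S_\ell$. Step 4 holds exactly when each $t_\ell^{-1}(0)$ is one of the sets $\mathcal I_k$. By Lemma 1, such rankings exist exactly when the family is feasible. The procedure therefore gives an MCID formula with any encoding of (1).

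In (2), a true $c_i$ forces $\alpha_i\ge\beta_i$, and it forces $c_{i-1}$ exactly when $\alpha_i=\beta_i$. Starting from $c_w$, the clauses can thus be satisfied exactly when the two labels are equal or the first is larger at the highest differing bit.

The comparisons have total size $O(rew)$. Step 1 and the computation of the labels cost $O(rnw)$. Step 4 costs $O(rn\log 2r)$, and $r\le n$. ∎

**Proof of Proposition 2.** Suppose that $\mathcal I$ identifies $S$, and take a ranking from Lemma 1 with ranks at most $2n-2$ outside $S$. Let $t_v=t(v)$. Let $p_v$ indicate that this rank is odd, and let $q_v$ indicate that it is even and positive. Conditions (R1) and (R2) give the required zero values at the neighbors of $S$.

Consider an edge $u\to v$ outside $S$. If $p_u=1$, then $t_v\le t_u$, and parity makes the inequality strict when $q_v=1$. If $p_u=0$, the first line of (3) holds because $t_v+q_v\le2n$. The second line is analogous.

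Conversely, take a solution, and suppose that a hedge $W$ has $p_v+q_v=1$ throughout $W\setminus S$. Choose $u\in W\setminus S$ with $t_u$ least. If $p_u=1$, follow a directed path from $u$ to $S$ in $\mathcal G[W]$. The next vertex $v$ lies outside $S$, and $t_v+q_v\le t_u$. Hence $t_v=t_u$, $q_v=0$ and $p_v=1$. Repeating this step shows that the path never reaches $S$, a contradiction. If $q_u=1$, use a bidirected path instead. ∎

### A.2 Results of Section 4

**Proof of Lemma 3.** We use the ten-multiplication identity of Schönhage (1981). The arrangement of its tensor power and the count of the terms needed follow Alman and Vassilevska Williams (2026), who build on Coppersmith (1982). We derive the version needed here in full.

*The identity.* Work over $\mathbb F_2$ with variables $\xi_1,\dots,\xi_7$ and $\eta_1,\dots,\eta_7$. Call the letters $1,2,3$ *outer* and the letters $4,\dots,7$ *inner*. Put
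$$
U=\begin{pmatrix}\xi_4&\xi_5&0\\ \xi_6&\xi_7&0\\ \xi_4+\xi_6&\xi_5+\xi_7&0\end{pmatrix},\qquad
U'=\begin{pmatrix}\eta_4&\eta_5&\eta_4+\eta_5\\ \eta_6&\eta_7&\eta_6+\eta_7\\0&0&0\end{pmatrix}.
$$
For the ten symbols in $\Gamma=[3]^2\cup\{*\}$, define the linear forms
$$
f_{(i,j)}=\xi_i+U_{ij},\quad g_{(i,j)}=\eta_j+U'_{ij},\quad
f_*=\xi_1+\xi_2+\xi_3,\quad g_*=\eta_1+\eta_2+\eta_3.
$$
Every column of $U$ and every row of $U'$ sums to zero. Expanding the products gives
$$
\sum_{\tau\in\Gamma}f_\tau g_\tau=\sum_{\alpha=4}^7\xi_\alpha\eta_\alpha.
$$
Write $f_\tau(\alpha)$ and $g_\tau(\beta)$ for the coefficients of $\xi_\alpha$ and $\eta_\beta$. They have two properties:

- (a) $\sum_\tau f_\tau(\alpha)g_\tau(\beta)=1$ exactly when $\alpha=\beta$ is inner.
- (b) For outer $\alpha$ and $\beta$, we have $f_{(i,j)}(\alpha)g_{(i,j)}(\beta)=1$ exactly when $(\alpha,\beta)=(i,j)$.

*Its tensor power.* Set
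$$
h=\lfloor(\log n)/200\rfloor,\quad k=19h,\quad \mu=\binom kh,\quad p=3^{k-h},\quad D=4^h.
$$
From now on, $M$ ranges over the $\mu$ subsets of $[k]$ of size $h$. The indices $i,j$ range over the $p$ outer words of length $k-h$, and $c$ ranges over the $D$ inner words of length $h$. Let $\langle M,i,c\rangle\in[7]^k$ be the word that spells $c$ on $M$ and $i$ elsewhere.

For $\sigma\in\Gamma^k$ and $\alpha\in[7]^k$, put $f_\sigma(\alpha)=\prod_z f_{\sigma_z}(\alpha_z)$, and define $g_\sigma$ likewise. Let $\Gamma(M,i,j)$ consist of the words $\sigma$ that are arbitrary on $M$ and spell $(i_1,j_1),(i_2,j_2),\dots$ elsewhere. We claim that
$$
\sum_{\sigma\in\Gamma(M,i,j)}f_\sigma(\langle M',i',c'\rangle)\,g_\sigma(\langle M'',j'',c''\rangle)
=\mathbf 1[M'=M''=M,\ c'=c'',\ i'=i,\ j''=j]. \tag{4}
$$
Indeed, the sum factors over positions. By (a), it vanishes unless the two words have the same inner letter at every position of $M$. Each word has exactly $h$ inner letters, so this means $M'=M''=M$ and $c'=c''$. Property (b) then handles the other positions.

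*Many products at once.* Take $\mu$ fixed matrices $B_M$, each made of $p\times p$ blocks $B_{M,i,j}$ of size $N\times N$. Each $B_M$ is to be multiplied by $D$ vectors, whose pieces are $y_{M,j,c}\in\mathbb F_2^N$. Define
$$
\widehat B_\sigma=\sum_{M,i,j:\ \sigma\in\Gamma(M,i,j)}B_{M,i,j},\qquad
\widehat y_\sigma=\sum_{M,j,c}g_\sigma(\langle M,j,c\rangle)\,y_{M,j,c}.
$$
By (4), every piece of every output is given by
$$
\sum_jB_{M,i,j}\,y_{M,j,c}=\sum_\sigma f_\sigma(\langle M,i,c\rangle)\,\widehat B_\sigma\widehat y_\sigma. \tag{5}
$$
The matrices $\widehat B_\sigma$ are fixed, and they vanish when $\sigma$ has more than $h$ stars. The number of remaining words is
$$
\sum_{z=0}^h\binom kz9^{k-z}\le2\binom kh9^{k-h}=2\mu p^2,
$$
because term $z-1$ divided by term $z$ equals $9z/(k-z+1)<1/2$.

Since $\mu pD\le7^k$, forming all $\widehat y_\sigma$ and all the sums on the right of (5) takes at most $2\cdot70^kN$ gates. By (F1), the whole computation takes
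$$
O\big(70^kN+\mu p^2N^2/\log N\big) \tag{6}
$$
gates.

*Application to $A$.* We have $\mu p\le7^k\le2^{57h}\le n^{1/3}$ and $70^k\le2^{133h}\le n^{2/3}$. Let $N=\lceil n/(\mu p)\rceil\ge n^{2/3}$. Pad $A$ with zeros to dimension $\mu pN\le2n$, and divide it into $\mu\times\mu$ tiles of side $pN$.

For each row of tiles, use the computation above to multiply its $\mu$ tiles by the corresponding segments of $D$ input vectors. Adding the results takes at most $\mu pDN\le7^kN$ further gates. The total is $\mu$ times (6), which is
$$
O\big(n^{5/3}+n^2/\log n\big).
$$
Since $D\ge n^{1/100}/4$, four copies of this circuit handle $n^{10\varepsilon}$ vectors. ∎

**Proof of Lemma 4.** Put
$$
\lambda=\lceil\log n\rceil,\qquad \rho=n^{-4\varepsilon}/\lambda,\qquad
\Delta=\lceil8\lambda/\rho\rceil,\qquad L=(\Delta+1)\lambda.
$$

*Parity sets.* Choose independent uniform subsets $Z_1,\dots,Z_L$ of $[n]$. A fixed nonempty set meets all of them in an even number of elements with probability $2^{-L}$. There are at most $n^\Delta$ nonempty sets of size at most $\Delta$. With probability at least $1-1/n$, each such set therefore has odd intersection with some $Z_l$.

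*The sample.* Form $A'\subseteq A$ by keeping each pair independently with probability $\rho$. By Chernoff's bound, $|A'|\le2\rho n^2$ with probability $1-o(1)$.

Call a nonempty rectangle $P\times Q$ *heavy* if it contains at least $\Delta(|P|+|Q|)/2$ pairs of $A$. At most $(2n)^j$ rectangles have $|P|+|Q|=j$. The sample misses a given heavy one with probability at most $\exp(-\rho\Delta j/2)\le n^{-4j}$. Since $\sum_{j\ge1}(2n^{-3})^j=o(1)$, the sample meets every heavy rectangle with probability $1-o(1)$.

*The test.* Fix choices with these properties. For each input rectangle $P\times Q$, impose three conditions:

1. No pair of $A'$ lies in $P\times Q$.
2. For every $l$, the vector $A\,\mathbf 1_{Q\cap Z_l}$ over $\mathbb F_2$ vanishes on $P$.
3. For every $l$, the vector $A^{\mathsf T}\mathbf 1_{P\cap Z_l}$ over $\mathbb F_2$ vanishes on $Q$.

A rectangle that avoids $A$ meets all three conditions. Suppose instead that $H=A\cap(P\times Q)$ is nonempty, and view $H$ as a bipartite graph. If a row has between $1$ and $\Delta$ neighbors in $H$, its neighborhood has odd intersection with some $Z_l$, so condition 2 fails. If a column has between $1$ and $\Delta$ neighbors, condition 3 fails.

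Otherwise, let $P'$ and $Q'$ be the non-isolated rows and columns. Then $|H|\ge\Delta|P'|$ and $|H|\ge\Delta|Q'|$, so $P'\times Q'$ is heavy and condition 1 fails. The test is therefore exact.

*Size.* Over all rectangles, condition 1 costs $O(n^{4\varepsilon}|A'|)=O(n^2/\log n)$. Conditions 2 and 3 each involve at most
$$
n^{4\varepsilon}L=O(n^{8\varepsilon}\log^3n)
$$
vectors, which is at most $n^{10\varepsilon}$ for large $n$. Lemma 3, applied to $A$ and to $A^{\mathsf T}$, computes all the products with $O(n^2/\log n)$ gates. Forming the vectors and testing the outputs costs $O(n^{1+10\varepsilon})$. ∎

**Proof of Lemma 5.** We use an expander-based batch code, as in Ishai et al. (2004).

*Groups of rows.* Let $R=n^\varepsilon/2$, and create $g=\lceil n/R\rceil$ groups. Each row makes five independent uniform choices of a group and joins the groups chosen. By Chernoff's bound and a union bound, every group has at most $10R$ members with probability $1-o(1)$.

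We also need every set of at most $n/R^2=4n^{1-2\varepsilon}$ rows to have a matching into distinct groups that contain them. If this fails, Hall's theorem gives $j\le n/R^2$ rows whose choices all lie within some $j$ groups. We have $n/g\le R$ and $j/g\le1/R$. For a given $j$, the probability of this event is thus at most
$$
\binom nj\binom gj\Big(\frac jg\Big)^{5j}
\le\Big(9\,\frac ng\Big(\frac jg\Big)^3\Big)^j
\le\Big(\frac9{R^2}\Big)^j.
$$
The sum over $j\ge1$ is $o(1)$. Fix groups with both properties.

*The formula.* Let $s$ be the least power of two with $s\ge10R$, and number the members of each group. For a group $\gamma$ and a column $v$, define $\phi_{\gamma,v}:[s]\to\{0,1\}$ by letting $\phi_{\gamma,v}(i)=1$ exactly when $\gamma$ has an $i$-th member $u$ and $(u,v)\in A$.

For each $(\gamma,v)$, guess an index $i_{\gamma,v}\in[s]$ and compute the *record*
$$
\big(\gamma,\ v,\ i_{\gamma,v},\ \phi_{\gamma,v}(i_{\gamma,v})\big).
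$$
By (F2), all records together take $O(gn\,s/\log s)=O(n^2/\log n)$ gates.

For each request $(u,v)$, guess a pair $(\gamma,i)$. If the request is active, impose two conditions:

- The triple $(u,\gamma,i)$ occurs in the fixed list of triples for which $u$ is the $i$-th member of $\gamma$. This list has at most $5n$ entries.
- The tuple $(\gamma,v,i,0)$ occurs among the records.

For an inactive request, replace the triple and the tuple by a dummy word, which is added to both lists. Each of the two conditions, taken over all requests, is then one instance of Lemma 2 with $O(n^{2-\varepsilon})$ words of $O(\log n)$ bits. Their cost is $O(n^{2-\varepsilon}\log^2n)=O(n^2/\log n)$.

*Correctness.* For an active request, the conditions say that $u$ is the $i$-th member of $\gamma$ and that $\phi_{\gamma,v}(i)=0$. Hence $(u,v)\notin A$, which proves property 1.

For property 2, treat each column $v$ separately. Match the distinct rows actively requested with $v$ to distinct groups that contain them. If $u$ is matched to $\gamma$, let $i_{\gamma,v}$ be the index of $u$ in $\gamma$, and use $(\gamma,i_{\gamma,v})$ for every copy of the request $(u,v)$. Choose the other guesses arbitrarily. All conditions then hold. ∎

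**Proof of Proposition 3.** For each order constraint, sort the $n$ rows and $n$ columns together by their labels $a_u$ and $b_v$. Among equal labels, put columns first. Then $a_u<b_v$ exactly when row $u$ precedes column $v$. Constraint (1) holds exactly when no such pair belongs to $A$.

Let $K=\lfloor n^{3\varepsilon}\rfloor$ and $B=\lceil2n/K\rceil$, so that $B\le3n^{1-3\varepsilon}$ for large $n$. Cut the sorted list into at most $K$ buckets of at most $B$ consecutive positions. Attach the bucket number to each item, and sort the items back into their original positions. The pairs in which a row precedes a column fall into two classes.

*Different buckets.* Let $P_i$ be the set of rows in bucket $i$, and let $Q_i$ be the set of columns in later buckets. These pairs form exactly the union of the rectangles $P_i\times Q_i$. The indicator vectors take $O(Kn\log n)$ gates to compute. Over all order constraints there are at most $n^\varepsilon K\le n^{4\varepsilon}$ rectangles. One application of Lemma 4 requires all of them to avoid $A$.

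*The same bucket.* Create a request for every two positions in a common bucket. Make it active exactly when the earlier position holds a row and the later one holds a column. Over all order constraints there are at most $2n^{1+\varepsilon}B=O(n^{2-2\varepsilon})$ requests. For every assignment of the labels, each column occurs in at most $n^\varepsilon B\le3n^{1-2\varepsilon}$ active requests. One application of Lemma 5 therefore encodes exactly that these pairs avoid $A$.

The two applications cost $O(n^2/\log n)$. By (F3), everything else costs
$$
O\big(n^\varepsilon(n\log^3n+Kn\log n+nB\log n)\big)=O(n^2/\log n).\qquad∎
$$

**Proof of Theorem 2.** For $n$ below an absolute constant, use Theorem 1. Otherwise, divide the districts into $\lceil r/\lfloor n^\varepsilon\rfloor\rceil$ batches of at most $n^\varepsilon$ districts. Steps 2 and 3 of the construction procedure each use one relation $A$, common to all districts. Apply Proposition 3 to each batch and each of the two relations.

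Make the random choices once per relation and reuse them in all batches, so that they are all good with probability $1-o(1)$. In particular, good choices exist. For good choices, the first paragraph of the proof of Theorem 1 shows that the result is an MCID formula.

The order constraints cost $O((1+rn^{-\varepsilon})n^2/\log n)$. This absorbs the $O(rn\log n)$ cost of the rest of the procedure. ∎

**Proof of Theorem 3.** Take outcomes $Y=\{y_1,\dots,y_r\}$. Divide the other $n-r$ vertices as evenly as possible into sets $P$ and $Q$, and let $X=P$. For $H\subseteq P\times Q$, let $\mathcal G_H$ have the following edges:

- $p\to y_1$ for every $p\in P$;
- $q\leftrightarrow y_1$ for every $q\in Q$;
- both $q\to p$ and $q\leftrightarrow p$ for every $(p,q)\in H$.

This graph is an ADMG with $\mathrm{Anc}_{V\setminus X}(Y)=Y$, so the query has $r$ singleton districts. The vertices $y_2,\dots,y_r$ are isolated and lie in no hedge.

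Fix $p\in P$ and $q\in Q$, and let all $r$ experiments equal $(P\cup Q)\setminus\{p,q\}$. A hedge for $\{y_1\}$ that avoids this set is contained in $\{y_1,p,q\}$. Neither $\{y_1,p\}$ nor $\{y_1,q\}$ is a hedge, and $\{y_1,p,q\}$ is a hedge exactly when $(p,q)\in H$. The family is therefore feasible exactly when $(p,q)\notin H$. It follows that different sets $H$ require different MCID formulas.

We now count formulas of size at most $s$, where we may assume $s\le n^2$. An MCID formula is satisfiable, so it has no empty clause. After renaming its auxiliary variables, it uses variables from a fixed set of size $rn+s\le2n^2$. List its literals, mark those that end a clause, and pad the list with blanks to length $s$. This shows that there are at most $(8n^2+1)^s$ such formulas.

If every $\mathcal G_H$ has an MCID formula of size at most $s$, then
$$
s\log(8n^2+1)\ge|P||Q|=\Omega(n^2),
$$
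which proves the first claim.

For the second claim, use only the sets $H$ of size $m=\lfloor e/4\rfloor$. The corresponding graphs have at most $n+2m\le e$ edges, and
$$
\log\binom{|P||Q|}{m}\ge m\log\frac{|P||Q|}{m}=\Omega_\delta(e\log n).
$$
The same count gives $s=\Omega_\delta(e)$. ∎
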